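# A short proof of spurious stationary point avoidance for the interior mirror descent flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior mirror descent flow has boundary equilibria that are not stationary for the underlying optimization problem. The main result of Ding and Toh (arXiv:2507.15264) is that these equilibria are avoided under a complementarity condition or an isolated condition. We give a short proof. A trajectory converging to a nonstationary point would make its Bregman distance to a suitable interior point negative, and a sphere free of equilibria reduces the isolated case to this observation. The argument uses no coordinates, applies to nonseparable kernels on general convex domains, and allows countably many boundary equilibria. It also covers the stochastic Hessian barrier method. Where the original statements need a qualification, we give a counterexample.

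## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\overline C\cap\mathcal M,\tag{1}$$
where $f$ is locally Lipschitz, $C$ is open and convex, and $\mathcal M=\{x:c(x)=0\}$ for a smooth map $c$ whose Jacobian $A(x)$ has full row rank on $\mathcal M$. The Hessian of a kernel $\phi$ on $C$ defines a metric on $\mathcal M\cap C$. The subgradient flow of $f$ in this metric underlies both mirror descent [13] and the Hessian barrier method [4]. Its smooth, linearly constrained version is studied in [1].

The metric is singular on $\partial C$, which creates *spurious* stationary points [6]: equilibria that violate the optimality conditions of (1). Ding and Toh [10, Theorems 4.1 and 4.2] show that the flow avoids them under a complementarity condition or an isolated condition. They transfer this to a stochastic algorithm in [10, Theorem 5.1]. Related conditions for smooth, linearly constrained problems appear in [4, 17].

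The central step is to exclude convergence to a spurious point. In [10], this involves a description of the equilibria through the null space of the inverse Hessian, a theorem of the alternative, and a coordinatewise Gronwall estimate. Another route divides the dual variable by the elapsed time and identifies its limits as normal vectors; see [10, Proposition 5.3] and [7, Proposition 2]. Chen, Fan and So [5, Lemma 5] prove the step for composite objectives and separable kernels.

Our argument uses the formula for the derivative of a Bregman distance along the flow. This formula is classical in convex minimization [1, 13], where the reference point is usually a minimizer. We take instead an *interior point lying in a descent direction*. The closest precedent is the folk theorem of evolutionary game theory that limits of interior orbits are Nash equilibria [11, 12]. Our step can be viewed as a coordinate-free form of it.

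The contributions are as follows.

1. We prove the isolated theorem from two derivative identities and one separation. We need no description of the boundary equilibria, no limits of dual variables, and no compactness argument for curves.
2. We prove the complementarity theorem, replacing the analysis of entrances and exits by the mean value theorem.
3. We give a self-contained proof of the stochastic counterpart.

Three of the statements in [10] fail if read without qualification, so we prove them in corrected form.

- The isolated condition makes every limit point stationary, but a trajectory with only interior limit points need not converge (Example 4.2). We prove both conclusions reached in the proof of [10, Theorem 4.2].
- For nonlinear $\mathcal M$, that theorem needs a constraint qualification (Example 4.1). Ours holds whenever the multiplier formula of [10, Section 4.1] is defined at the boundary point. For affine $\mathcal M$ nothing is added.
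- The isolated case of [10, Theorem 5.1] needs a condition on the retraction (Example 5.1).

The random perturbation results of [10] are not treated here.

Section 2 collects standard facts. Section 3 studies the flow, and Section 4 proves the two avoidance theorems. Section 5 treats the algorithm, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb B(x,r)$ for the closed ball and $\circ$ for the componentwise product of vectors. Vector inequalities are componentwise, and "countable" includes finite. The normal space $N_x\mathcal M=\operatorname{range}A(x)^T$ depends continuously on $x\in\mathcal M$.

For a convex set $Z$ and $x\in\overline Z$, let
$$N_Z(x)=\{\nu:\langle\nu,z-x\rangle\le0\text{ for all }z\in Z\}.$$
Its polar is the closure of $\{\lambda(z-x):\lambda>0,\ z\in Z\}$. If $\mathcal M$ is affine and meets $C$, then [14, Corollary 23.8.1]
$$N_{C\cap\mathcal M}(x)=N_C(x)+N_x\mathcal M.\tag{2}$$

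### 2.2 Nonsmooth analysis

The Clarke subdifferential $\partial f$ is locally bounded, has a closed graph, and has nonempty compact convex values. Lebourg's mean value theorem states that $f(y)-f(x)=\langle d,y-x\rangle$ for some $d\in\partial f(w)$ with $w\in[x,y]$. See [8] for these facts.

The function $f$ is *path-differentiable* if, along every absolutely continuous curve $x(\cdot)$ and for almost every $t$, we have $\frac{d}{dt}f(x(t))=\langle d,\dot x(t)\rangle$ for all $d\in\partial f(x(t))$.

## 3 Interior Riemannian subgradient flow

### 3.1 Basic properties

Let $H=\nabla^2\phi$, and let $X$ be the closure of the nonempty set $\mathcal M\cap C$. On $\mathcal M\cap C$ define
$$Q=I-A^T(AH^{-1}A^T)^{-1}AH^{-1},\qquad G=H^{-1}Q=Q^TH^{-1}Q.$$
In the notation of [10], $G(x)=\mathrm P_{T_x\mathcal M}H(x)^{-1}$, and $Q(x)d\in d+N_x\mathcal M$ is the dual slack variable. The following standing hypotheses are among those of [10].

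**Assumption 3.1.** The function $f$ is path-differentiable. The kernel $\phi\in\mathcal C^2(C)$ has positive definite Hessian, and $\|\nabla\phi(x)\|\to\infty$ as $x$ tends to a point of $\partial C$. The map $G$ extends continuously to $X$.

By continuity, $G$ is symmetric positive semidefinite on $X$. Hence $\langle d,Gd\rangle>0$ unless $Gd=0$. The *stable set* and the *stationary set* are
$$\mathcal S=\{x\in X:0\in G(x)\partial f(x)\},\qquad \Omega=\{x\in X:0\in\partial f(x)+N_x\mathcal M+N_C(x)\}.$$

A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to\mathcal M\cap C$ such that, almost everywhere,
$$\dot x=-G(x)d,\qquad d\in\partial f(x).\tag{3}$$
Fix a trajectory, and let $\omega\subset X$ be its set of limit points as $t\to\infty$. This set is nonempty if the trajectory is bounded. We make no other use of boundedness.

For $z\in C$, the Bregman distance $\mathcal D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$ is finite and nonnegative. Its gradient in $x$ is $-H(x)(z-x)$. Therefore, almost everywhere,
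$$\frac{d}{dt}f(x)=-\langle d,G(x)d\rangle,\tag{4}$$
$$\frac{d}{dt}\mathcal D_\phi(z,x)=\langle Q(x)d,\,z-x\rangle.\tag{5}$$

**Definition 3.1.** A point $\bar x\in X$ is *regular* if $\mathcal M$ is affine, or if $Q$ is bounded on $\mathcal M\cap C$ near $\bar x$.

Points of $\mathcal M\cap C$ are regular. So is any boundary point to which $H^{-1}$ extends continuously with $AH^{-1}A^T$ invertible.

**Remark 3.1.** A solution of (3) starting in $\mathcal M\cap C$ cannot first reach $\partial C$ at a regular point in finite time. For $z=x(0)$, the right side of (5) is bounded near such a point; it equals $\langle d,z-x\rangle$ in the affine case. But if $\mathbb B(z,\varepsilon)\subset C$, convexity gives
$$\mathcal D_\phi(z,x)\ge\varepsilon\|\nabla\phi(x)\|+\phi(z)-\max_{\mathbb B(z,\varepsilon)}\phi,$$
which diverges at the boundary.

### 3.2 Asymptotic behavior of the trajectory

The first lemma is the usual argument of Barbalat and LaSalle.

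**Lemma 3.1.** *If $\bar x\in\omega$, then $f(x(t))\downarrow f(\bar x)$ and $\bar x\in\mathcal S$.*

*Proof.* The first claim follows from (4). Suppose $\bar x\notin\mathcal S$. By continuity of $G$ and the properties of $\partial f$, there are $r,a,b>0$ such that
$$\langle d,G(x)d\rangle\ge a,\qquad\|G(x)d\|\le b\qquad\text{for }x\in X\cap\mathbb B(\bar x,2r),\ d\in\partial f(x).$$
After each visit to $\mathbb B(\bar x,r)$, the trajectory stays in $\mathbb B(\bar x,2r)$ for time $r/b$, during which $f$ drops by at least $ar/b$. Such visits occur arbitrarily late, contradicting the convergence of $f(x(t))$. ∎

The second lemma chooses the reference point in (5).

**Lemma 3.2.** *Let $\bar x\in X\setminus\Omega$ be regular. There are $z\in C$ and $\delta>0$ such that*
$$\langle Q(x)d,\,z-x\rangle\le-\delta\tag{6}$$
*whenever $x\in\mathcal M\cap C$ and $\|x-\bar x\|+\operatorname{dist}(d,\partial f(\bar x))$ is sufficiently small.*

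*Proof.* If $\mathcal M$ is affine, put
$$s=d,\qquad Z=C\cap\mathcal M,\qquad K=\partial f(\bar x).$$
Otherwise, let $R$ bound $\|Q(x)d\|$ for the pairs $(x,d)$ in question, and put
$$s=Q(x)d,\qquad Z=C,\qquad K=(\partial f(\bar x)+N_{\bar x}\mathcal M)\cap\mathbb B(0,R).$$
In both cases the left side of (6) equals $\langle s,z-x\rangle$ for $z\in Z$. As $x\to\bar x$ and $\operatorname{dist}(d,\partial f(\bar x))\to0$, the vector $s$ stays bounded and its cluster points lie in the compact convex set $K$. It therefore suffices to find $z\in Z$ with $\max_{v\in K}\langle v,z-\bar x\rangle<0$.

Since $\bar x\notin\Omega$, the set $K$ misses the closed convex cone $-N_Z(\bar x)$; in the affine case this uses (2). Strict separation gives $u$ in the polar of $N_Z(\bar x)$ with $\max_{v\in K}\langle v,u\rangle<0$. This inequality survives a small change in $u$, so we may take $u=\lambda(z-\bar x)$ with $\lambda>0$ and $z\in Z$. ∎

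**Proposition 3.1.** *Every regular point $\bar x\in X\setminus\Omega$ has a neighborhood that contains no point of $\mathcal S\cap C$ and in which no trajectory remains forever.*

*Proof.* Take a neighborhood on which (6) holds for all $d\in\partial f(x)$. At its points in $\mathcal M\cap C$ we have $Qd\ne0$, so $Gd=H^{-1}Qd\neq0$. If a trajectory stays in it during $[t_0,t]$, then (5) gives
$$0\le\mathcal D_\phi(z,x(t))\le\mathcal D_\phi(z,x(t_0))-\delta(t-t_0),$$
which bounds $t$. ∎

## 4 Avoidance of spurious stationary points

### 4.1 Avoidance under the complementarity condition

The complementarity condition concerns the orthant, with the kernels of [10, Assumption 3.2].

**Assumption 4.1.** $C=\mathbb R^n_{++}$ and $\phi(x)=\sum_i\phi_i(x_i)$, where $\phi_i''(t)=t^{-\gamma}\psi_i(t)$ with $\psi_i$ positive and continuous on $[0,\infty)$.

The blow-up of $\nabla\phi$ forces $\gamma\ge1$. The matrix $W(x)=\operatorname{Diag}(x_i^\gamma/\psi_i(x_i))$ extends $H^{-1}$ to $\overline C$. Call $s$ a *slack of $d$ at $x\in X$* if
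$$s\in d+N_x\mathcal M,\qquad W(x)s=G(x)d.$$
In the interior, the only slack is $Q(x)d$, the vector $s(x)$ of [10]. On the boundary, the definition includes the value of that formula whenever it is defined, as well as every limit of interior slacks.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 4.1 hold.*

*(i) If $\bar x\in\mathcal S$ and every $d\in\partial f(\bar x)$ has a slack $s$ with $s+\bar x<0$, then $\bar x\notin\omega$.*

*(ii) If $\bar x\in\omega$, then $G(\bar x)d=0$ for some $d\in\partial f(\bar x)$. If such a $d$ has a slack $s$ with $s+\bar x\ge0$, then $\bar x\in\Omega$.*

*Proof.* If $G(\bar x)d=0$, every slack of $d$ satisfies $W(\bar x)s=0$, that is, $\bar x\circ s=0$.

In (ii), Lemma 3.1 provides $d$. We have $s_i=0$ where $\bar x_i>0$, and $s_i\ge0$ where $\bar x_i=0$. Thus $-s\in N_C(\bar x)$, so $\bar x\in\Omega$.

In (i), some slack satisfies both $s<0$ and $\bar x\circ s=0$, so $\bar x=0$. Suppose $x_j=x(t_j)\to0$ with $t_j\to\infty$. Lemma 3.1 and the mean value theorem give
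$$0\le f(x_j)-f(0)=\langle d_j,x_j\rangle,$$
where $d_j$ is a subgradient at a point of $[0,x_j]$. Along a subsequence, $d_j\to d\in\partial f(0)$, and $x_j/\|x_j\|$ tends to a unit vector $u\ge0$ tangent to $\mathcal M$ at $0$. For a slack $s<0$ of $d$, we obtain $0\le\langle d,u\rangle=\langle s,u\rangle<0$, a contradiction. ∎

For nonsmooth $f$, one subgradient would not suffice in (i). The entropic flow of $f(x)=|x|$ on $(0,\infty)$ tends to $0$, although $-1\in\partial f(0)$.

### 4.2 Avoidance under the isolated condition

Here $C$ and $\phi$ are again general. A set of isolated points in $\mathbb R^n$ is countable. The next theorem therefore applies whether the points of $\mathcal S\cap\partial C$ are isolated in $\mathcal S$ or only from one another.

**Theorem 4.2.** *Suppose Assumption 3.1 holds, $\mathcal S\cap\partial C$ is countable, and the points of $\omega$ are regular, which is automatic for affine $\mathcal M$. Then $\omega\subset\Omega$. Moreover, if $\mathcal S$ is countable near some $\bar x\in\omega$, in particular if $\bar x$ is isolated in $\mathcal S$, then $x(t)\to\bar x$.*

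*Proof.* We begin with the second claim. By countability, there are arbitrarily small spheres centered at $\bar x$ that miss $\mathcal S$. By Lemma 3.1 and compactness, the trajectory does not meet such a sphere after some time. It enters the enclosed ball at arbitrarily late times, so it eventually stays there. Hence $x(t)\to\bar x$.

Now suppose $\bar x\in\omega\setminus\Omega$. By Proposition 3.1, all points of $\mathcal S$ near $\bar x$ lie on $\partial C$, so there are only countably many. Thus $x(t)\to\bar x$, which Proposition 3.1 forbids. ∎

This completes the proofs for the flow. The next two examples only justify the form of the statements.

**Example 4.1 (regularity cannot be dropped).** Take $C=\mathbb R^2_{++}$, $\phi=-\log x_1-\log x_2$, $f=x_1$, and $\mathcal M=\{x_2=(x_1-1)^3\}$. With $u=x_1-1>0$ and $w=(1,3u^2)^T$,
$$G=\frac{ww^T}{(1+u)^{-2}+9u^{-2}},\qquad \dot u=-\frac1{(1+u)^{-2}+9u^{-2}}.$$
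So $G$ extends continuously and $\mathcal S=\{(1,0)\}$. Every solution stays in $C$ and tends to $(1,0)$. This point is not stationary, because both normal cones there lie in the second coordinate axis.

**Example 4.2 (oscillating trajectories).** This construction adapts the one given for Euclidean follow-the-regularized-leader dynamics in [2]. Use the entropy kernel on $\mathbb R^3_{++}$ with $\mathcal M=\mathbb R^3$, so that (3) reads $\frac d{dt}\log x=-\nabla f(x)$. For $\tau>0$ put
$$p(\tau)=(1+1/\tau,\ 2+\sin\tau),\qquad q(\tau)=\exp\bigl(-e^\tau(3+2\sin\tau-2\cos\tau)\bigr),$$
$$V(\tau)=-e^{-\tau}(\log p)'(\tau)-(0,4q(\tau)).$$
For $w\in\mathbb R^2$, let $E(w)=0$ if $w_1\le1$, and otherwise let
$$E(w)=\langle V(\tau),w-p(\tau)\rangle-\int_\tau^\infty\langle V,p'\rangle,\qquad \tau=\frac1{w_1-1}.$$
The function $V$ and all its derivatives are $O(e^{-\tau})$ as $\tau\to\infty$, so $E$ is smooth. Differentiation gives $\nabla E(p(\tau))=V(\tau)$. Hence $(p,q)(\log t)$, $t\ge e$, is a trajectory for
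$$f(x)=E(x_1,x_2)+x_3(4x_2-5).$$
It accumulates at $(1,1,0)$, where $\nabla f=(0,0,-1)$. Thus the inequality in Theorem 4.1(i) cannot be imposed on the active coordinates alone.

Next, replace $q$ by $0$ and discard the third coordinate. Using a cutoff, let $f=E$ near the closure of the curve and $f=x_1+x_2$ near $\partial C$. The only boundary equilibrium is $0$, and it is isolated in $\mathcal S$. Yet the bounded trajectory $p(\log t)$ does not converge.

## 5 Iterative algorithms

### 5.1 The Riemannian Hessian barrier method

Given a retraction $\mathrm R$, the method of [10] is
$$x_{k+1}=\mathrm R_{x_k}\bigl(-\eta_kG(x_k)(d_k+\xi_k)\bigr)\in\mathcal M\cap C.$$
We use the following parts of [10, Assumptions 5.1 and 5.2].

**Assumption 5.1.**

1. The iterates are bounded, and $x_{k+1}=x_k-\eta_kG(x_k)(d_k+\xi_k)+o(\eta_k)$.
2. The deterministic steps $\eta_k>0$ satisfy $\sum_k\eta_k=\infty$ and $\eta_k\log k\to0$.
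3. The $\xi_k$ are uniformly bounded martingale differences for a filtration $(\mathcal F_k)$, and $x_k$ is $\mathcal F_{k-1}$-measurable.
4. The $d_k$ are bounded, and every cluster point $(x,d)$ of $(x_k,d_k)$ satisfies $d\in\partial f(x)$.
5. The set $f(\mathcal S)$ has empty interior.

Item 4 follows from the averaged condition on $d_k$ in [10]. Apply that condition along subsequences on which $x_k$ converges and $d_k$ either converges or grows rapidly.

**Theorem 5.1.** *Under Assumptions 3.1 and 5.1, the following hold almost surely.*

*(i) The values $f(x_k)$ converge, and every cluster point of $(x_k)$ lies in $\mathcal S$.*

*(ii) Under Assumption 4.1, every cluster point satisfying the slack condition of Theorem 4.1(ii) lies in $\Omega$.*

*(iii) Suppose $\mathcal S\cap\partial C$ is countable, $Q$ is bounded on bounded subsets of $\mathcal M\cap C$, and*
$$\nabla\phi(x_{k+1})=\nabla\phi(x_k)-\eta_kQ(x_k)(d_k+\xi_k)+o(\eta_k).\tag{7}$$
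*Then every cluster point lies in $\Omega$.*

Part (i) follows the standard method of [3, 9]. We include the argument to keep the proof self-contained.

*Proof.* Put $t_k=\sum_{i<k}\eta_i$. Let $B$ be a continuous matrix function on $\mathcal M\cap C$ that is bounded on bounded sets. Almost surely, for every $T>0$,
$$\max_{i\ge j,\ t_i\le t_j+T}\Bigl\|\sum_{k=j}^{i-1}\eta_kB(x_k)\xi_k\Bigr\|\longrightarrow0\qquad(j\to\infty).\tag{8}$$
To see this, set $B$ to zero outside a ball of arbitrary integer radius, so that $\|B(x_k)\xi_k\|\le\beta$ for a constant $\beta$. By the maximal Azuma–Hoeffding inequality, the probability that a given coordinate of one of these sums exceeds $\varepsilon$ in absolute value is at most
$$2\exp\Bigl(-\frac{\varepsilon^2}{2\beta^2T\sup_{k\ge j}\eta_k}\Bigr).$$
This is summable in $j$ by item 2, and Borel–Cantelli gives (8).

(i) Let $\hat x$ be the piecewise linear curve with $\hat x(t_k)=x_k$. It is bounded and Lipschitz, and has the same limit points as $(x_k)$. Let $v=G(x_k)d_k$ on $[t_k,t_{k+1})$. By (8) with $B=G$, for each $h>0$,
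$$\hat x(t+h)-\hat x(t)=-\int_t^{t+h}v+o(1)\qquad(t\to\infty).$$

Given $\sigma_j\to\infty$, Arzelà–Ascoli yields a subsequence of $\hat x(\sigma_j+\cdot)$ converging locally uniformly to a Lipschitz curve $p$ in $X$. Fix $\tau\ge0$ and $\varepsilon>0$. By item 4, for small $h$ and large $j$, the values of $v$ on $[\sigma_j+\tau,\sigma_j+\tau+h]$ lie within $\varepsilon$ of the compact convex set $G(p(\tau))\partial f(p(\tau))$. Hence so does $(p(\tau)-p(\tau+h))/h$. Thus $p$ satisfies (3) and (4). In particular, $f(p(\cdot))$ is nonincreasing. If it is constant, then $\dot p=0$ almost everywhere and $p(0)\in\mathcal S$.

Suppose $g(t)=f(\hat x(t))$ does not converge. By item 5, choose $\liminf g<a<b<\limsup g$ with $a\notin f(\mathcal S)$. There are intervals $[\sigma_j,\sigma_j']$, with $\sigma_j\to\infty$, on which $g\ge a$ and for which $g(\sigma_j)=a$ and $g(\sigma_j')=b$. A corresponding limit curve satisfies $f(p(\cdot))\le a$, which forces $\sigma_j'-\sigma_j\to\infty$ along the subsequence. Then also $f(p(\cdot))\ge a$. So $p(0)\in\mathcal S$, contradicting the choice of $a$.

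Therefore $g$ converges, and $f$ is constant along every limit curve. Every cluster point is the initial point of such a curve, so it lies in $\mathcal S$.

(ii) The proof of Theorem 4.1(ii) applies, with (i) in place of Lemma 3.1.

(iii) Suppose $\bar x\notin\Omega$ is a cluster point. By Proposition 3.1, $\mathcal S$ is countable near $\bar x$. By (i), the sphere argument of Theorem 4.2 applies to $\hat x$ and gives $x_k\to\bar x$. Item 4 then gives $\operatorname{dist}(d_k,\partial f(\bar x))\to0$.

Take $z$ and $\delta$ from Lemma 3.2. Convexity of $\phi$, (7), and $x_{k+1}-x_k\to0$ give, for large $k$,
$$\begin{aligned}\mathcal D_\phi(z,x_{k+1})-\mathcal D_\phi(z,x_k)&\le\langle\nabla\phi(x_k)-\nabla\phi(x_{k+1}),\,z-x_{k+1}\rangle\\&\le-\tfrac\delta2\eta_k+\eta_k\langle Q(x_k)\xi_k,\,z-x_k\rangle.\end{aligned}$$
Apply (8) with $B(x)=Q(x)$ and with $B(x)=x^TQ(x)$, splitting $[0,t_i]$ into $O(t_i)$ blocks of bounded length. The last terms, summed over $k<i$, are then $o(t_i)$, simultaneously for all $z$. Hence $\mathcal D_\phi(z,x_i)\to-\infty$, which is impossible. ∎

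### 5.2 Discussion on the retraction

The bound on $Q$ and condition (7) hold automatically for the linearly constrained Hessian barrier method.

**Proposition 5.1.** *Suppose Assumptions 3.1, 4.1 and 5.1 hold, $\mathcal M=\{x:Ax=b\}$, and $\mathrm R_x(v)=x+v$. Then $Q$ is bounded and (7) holds.*

*Proof.* For $A$ of full row rank, the matrices $(ADA^T)^{-1}AD$ are uniformly bounded over all positive diagonal $D$ [15, 16]. So $Q$ is bounded. Since
$$x_{k+1}-x_k=-\eta_kW(x_k)Q(x_k)(d_k+\xi_k)$$
and $\gamma\ge1$, we have $(x_{k+1})_i/(x_k)_i\to1$. Consequently $\phi_i''(t)/\phi_i''((x_k)_i)\to1$, uniformly for $t$ between $(x_k)_i$ and $(x_{k+1})_i$. The mean value theorem for $\phi_i'$ gives (7). ∎

**Example 5.1 (condition (7) cannot be dropped).** Take $C=(0,\infty)$, $\mathcal M=\mathbb R$, $\phi=x\log x+x^2/2$, and $f=(x-1)^2/2$. Then $G=x/(1+x)$, $\mathcal S=\{0,1\}$, and $\Omega=\{1\}$. The retraction
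$$\mathrm R_x(v)=x\exp(v/x-v^2/x^3)$$
satisfies $\mathrm R_x(rx)=x+rx+O(r^2)$ as $r\to0$, uniformly for bounded $x$. It therefore meets the accuracy requirement of [10, Assumption 5.1].

Let $\xi_k=0$, $d_k=f'(x_k)$, $\eta_k=1/(k+1)$, and $x_0=1/8$. If $x_k\le\eta_k/8$, then $r_k=\eta_k(1-x_k)/(1+x_k)\ge\eta_k/2\ge4x_k$, so
$$x_{k+1}=x_ke^{r_k(1-r_k/x_k)}\le x_ke^{-\eta_k}\le\frac{x_k}{1+\eta_k}\le\frac{\eta_{k+1}}8.$$
By induction, the iterates converge to the isolated spurious point $0$.

Here, as elsewhere in [10], the kernel is Legendre over $C$. If the words "over $\mathbb R^n$" in [10, Assumption 5.1] are taken to mean $C=\mathbb R^n$, then $\mathcal S=\Omega$, and Theorem 5.1(i) already gives the whole conclusion.

## 6 Conclusion

Avoidance under the isolated condition follows from two decreasing quantities. The objective confines limit points to the stable set, and the Bregman distance to an interior descent point rules out convergence to a regular nonstationary point. Countably many boundary equilibria always leave a small sphere that the trajectory eventually cannot cross, so these two facts suffice. The complementarity theorem needs only the first of them and the mean value theorem.
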